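# Oracle-Efficient Combinatorial Experimental Design: The Price of Computation on the Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the regret–inference frontier of combinatorial multi-armed bandits (CMAB) for learners that reach their super arms through an optimization oracle. Consider $d$ base arms, super arms of size $m$, and full-bandit feedback. Xie, Cao and Xu (2026) report that estimation error times the square root of regret can be held to $\tilde O(md^{3/2})$ for super-arm gaps and to $\tilde O(m^{1/2}d^{3/2})$ for base-arm gaps. We show that, with polynomially many oracle calls, both rates can be improved by a factor $d/m$ and, up to logarithms, by no more. The optimal rates are $m^2d^{1/2}$ and $m^{3/2}d^{1/2}$, a factor $\sqrt m$ above those of an unrestricted learner. More generally, a budget of $Q$ calls costs a factor $\sqrt{\max\{1,m/\log Q\}}$, up to logarithms. The lower bound needs no complexity assumption. It rests on a well-conditioned family in which the most informative super arms are plentiful but are almost never returned by the oracle. Under semi-bandit feedback, super-arm gaps suffer no such loss.

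## 1 Introduction

A combinatorial experiment assigns a feasible bundle of treatments, called a super arm, in every round. The experimenter wants to collect reward and also to learn the gaps between bundles and between treatments. Xie, Cao and Xu (2026) summarize this trade-off by a rate $S_{PF}$, the estimation error multiplied by the square root of the regret. Their Table 1 gives upper bounds that are polynomial in $m$ and $d$, while their lower bound is a constant. They also ask that an algorithm be efficient whenever the offline problem is. We study how far their rates can be lowered under this requirement, with the offline solver treated as a black box.

Our contributions are the following.

1. **A Lower Bound for Oracle-Efficient Experiments.** Every full-bandit learner with polynomially many oracle calls has $S_{PF}=\tilde\Omega(m^2\sqrt d)$ for super arms and $\tilde\Omega(m^{3/2}\sqrt d)$ for base arms. This holds under the eigenvalue condition of Xie et al., and even with their KL-projection oracle. When $d=\Theta(m)$, these are the rates they report.
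2. **A Matching Algorithm for Every Call Budget.** Our algorithm `ProbeComb` meets the lower bound up to logarithms, for polynomial through exponential numbers of calls. This determines the trade-off among regret, error and oracle calls.
3. **A Computational Benefit of Richer Feedback.** For super-arm gaps, semi-bandit feedback improves the frontier by a factor $\sqrt m$ for unrestricted learners and by a factor $m$ for efficient ones.

## 2 Related Literature

Erraqabi et al. (2017) and Simchi-Levi and Wang (2025) study the conflict between reward and estimation in ordinary bandits, and Xie et al. (2026) carry it to CMAB. Recent work treats weighted objectives (Lin et al., 2026), drifting rewards (Sahu and Wells, 2026) and confidence-interval length (arXiv:2612.06557). To our knowledge, no lower bound in this literature accounts for access to the action set.

Our problem is also related to optimal design. Every finite subset of $\mathbb R^d$ has a design with maximal leverage at most $d$ (Kiefer and Wolfowitz, 1960). With a linear oracle, barycentric spanners give $O(d^2)$ (Awerbuch and Kleinberg, 2008), which would yield $S_{PF}=O(m^{3/2}d)$ for super arms. Hazan and Karnin (2016) obtain efficient regret minimization from designs that cover most actions under a given measure, whereas our inference task must cover all actions. Our algorithm combines random probing with the exchange method of Bhaskara et al. (2023), matrix multiplicative weights (Arora and Kale, 2007), and the optimistic rule of Dani et al. (2008).

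The closest precedent for our lower bound is Brieden et al. (2001). They show that polynomially many oracle calls cannot approximate the radius of a convex body much better than within $\sqrt{d/\log d}$. We borrow their idea of hiding random distant points behind a ball. The new difficulty is that all our points, hidden or not, must be vertices of one cube, and the hidden ones must carry constant mass under the uniform distribution. The second requirement exploits the slack between the size and the width of a subset of the cube, a relation studied by Barvinok and Samorodnitsky (2001). A reward shock shared by all base arms was used by Cohen et al. (2017).

## 3 Problem Formulation

### 3.1 Models

Let $\mathcal M$ be a nonempty family of $m$-subsets of $[d]$, with indicator vectors $\theta_M$. We assume $d\ge4m$ throughout and allow unused base arms. Reward vectors $w_1,\dots,w_n$ are drawn independently from an arbitrary distribution $\nu$ on $[0,1]^d$ with mean $\mu$. After playing $M(t)$, the learner sees $\langle w_t,\theta_{M(t)}\rangle$ under *full-bandit feedback*, and every $w_t(e)$ with $e\in M(t)$ under *semi-bandit feedback*. Its regret is
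$$\mathcal R_\nu=\mathbb E\sum_{t=1}^n\Big(\max_{M\in\mathcal M}\langle\mu,\theta_M\rangle-\langle\mu,\theta_{M(t)}\rangle\Big).$$

Let $L$ be the span of the vectors $\theta_M$. The *super-arm gaps* are $\langle\mu,\theta_M-\theta_{M'}\rangle$. A base arm is *estimable* if its unit vector lies in $L$, and the *base-arm gaps* are $\mu(e)-\mu(e')$ for estimable $e,e'$.

Let $\lambda_{\min}$ be the smallest nonzero eigenvalue of $\mathbb E[\theta_M\theta_M^\top]$ for uniform $M\in\mathcal M$. We call $\mathcal M$ *regular* if $\lambda_{\min}\ge m/(8d)$. This is the condition behind Table 1 of Xie et al., with an explicit constant.

We write $\|x\|_G^2=x^\top Gx$, and $G^+$ is the pseudo-inverse. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde hides powers of $\log(nd)$.

### 3.2 Pareto Optimality under a Call Budget

**Definition 3.1 (Oracle Learner).** A *$Q$-call learner* is a randomized policy that accesses $\mathcal M$ through at most $Q$ calls of the following kinds.

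- A *linear call* at $c\in\mathbb R^d$ returns a super arm maximizing $\langle c,\theta_M\rangle$, with lexicographic tie-breaking.
- A *projection call* at a positive probability vector $\tilde p$ returns the minimizer of $\mathrm{KL}(p,\tilde p)$ over the convex hull of the vectors $\theta_M/m$.

The learner plays only super arms that have been returned. After round $n$, it is given a pair of arms and estimates their gap. Its other computation is unlimited.

The restriction on plays costs at most one call per round, because the call at $c=\theta_M$ returns $M$ whenever $M$ is feasible.

**Definition 3.2 (Frontier Rate).** Under full-bandit feedback, let
$$S_M(R,Q)=\sqrt R\;\inf\;\sup_{\mathcal M\text{ regular},\ \nu}\;\max_{\Delta}\;\mathbb E|\hat\Delta-\Delta|,$$
where $\Delta$ ranges over super-arm gaps. The infimum is over $Q$-call learners with regret at most $R$ on all regular instances. Define $S_\mu$ in the same way for base-arm gaps, and $S_M^{\rm semi}$ for super-arm gaps under semi-bandit feedback.

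As in Table 1 of Xie et al., these rates pair worst-case error with worst-case regret. The call budget enters through
$$\kappa=\max\{1,\ m/\log Q\}.$$
Our upper bounds apply when $n\ge3$ and
$$C_0\,md^{3/2}\sqrt n\,\log n\le R\le mn,\qquad Q\ge n^4,\tag{1}$$
where $C_0$ is a large universal constant. For each fixed $\alpha\in[0,1/2)$, this covers $R=mn^{1-\alpha}$ once $n$ exceeds a polynomial in $d$. Condition (1) implies $n\ge R/m\ge C_0^2d^3$.

## 4 Algorithms and Theory

Both algorithms build a design, spend half the regret budget on it, and then minimize regret. Under semi-bandit feedback, finding a poorly covered super arm is a linear problem. Under full-bandit feedback it is a quadratic problem, which the oracle solves only approximately. Neither algorithm uses projection calls.

### 4.1 Full-Bandit Feedback

Put $q=\lfloor\sqrt Q\rfloor$ and
$$\beta=8+\frac{4\log\binom dm}{\log q}\ \lesssim\ \kappa\log(ed/m).$$
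For $G\succeq0$, the routine `Probe`$(G)$ makes linear calls at $q$ independent $\mathcal N(0,G)$ vectors. It outputs the answer with the largest $\|\theta_M\|_G$.

**Lemma 4.1.** *If $q\ge1000$, then with probability at least $1-2/q$ the output $\hat M$ satisfies $\|\theta_{\hat M}\|_G^2\ge\beta^{-1}\max_M\|\theta_M\|_G^2$.*

For a list $\mathcal D$ of super arms, let $V(\mathcal D)=\sum_{M\in\mathcal D}\theta_M\theta_M^\top$. The *leverage* of $M$ with respect to $\mathcal D$ is $\|\theta_M\|^2_{V(\mathcal D)^+}$.

**Algorithm 1 (`ProbeComb`).** Set $N=\lfloor R/(4m)\rfloor$ and $J=\lceil32\beta d\log d\rceil$.

1. Find super arms forming a basis of $L$. Repeat some of them to get a list $\mathcal D_1$ of length $3d$.
2. Run `Probe`$(V(\mathcal D_1)^+)$. If the output has leverage above $1$, append it, delete an entry of least leverage from the enlarged list, and repeat this step.
3. Starting from an empty list $\mathcal D_2$, perform $J$ times: append `Probe`$(\exp(-V(\mathcal D_2)/m))$. The exponential is taken on $L$ and extended by zero.
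4. Play $\lfloor N/(3d)\rfloor$ copies of $\mathcal D_1$ and $\lfloor N/J\rfloor$ copies of $\mathcal D_2$. Estimate all gaps by least squares on these rounds, clipping to $[-m,m]$ for super arms and to $[-1,1]$ for base arms.
5. In the remaining rounds, follow the optimistic rule (2) of Appendix A.

**Theorem 4.2.** *Under (1), `ProbeComb` makes at most $Q$ calls and has regret at most $R$. Its errors satisfy*
$$\max\mathbb E|\hat\Delta_M-\Delta_M|\lesssim m^{3/2}\sqrt{\beta d/R},\qquad\max\mathbb E|\hat\Delta_\mu-\Delta_\mu|\lesssim m\sqrt{\beta d/R}$$
*for super-arm and base-arm gaps, respectively. Only the base-arm bound requires regularity.*

### 4.2 Semi-Bandit Feedback

**Algorithm 2 (`CoverComb`).**

1. As in `InitUCB` of Xie et al., find a list of at most $d$ super arms covering all used base arms, by calling the oracle at the indicator of the uncovered ones. Let $N_e$ count the entries containing $e$.
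2. Perform $d$ times: call the oracle with weight $1/N_e$ on each used base arm, append the answer, and update the counts.
3. Play $\lfloor R/(4md)\rfloor$ copies of the list and estimate $\mu$ by sample means. Then follow rule (2).

**Proposition 4.3.** *Under (1), $m\sqrt d\lesssim S_M^{\rm semi}(R,Q)\lesssim m\sqrt{d\log d}$. The upper bound is attained by `CoverComb`.*

## 5 Pareto Optimality Conditions

Our main result shows that the loss incurred by `Probe` is unavoidable.

**Theorem 5.1.** *Let $m$ be even, $Q\ge d$ and $R\ge m^3d$. For every horizon,*
$$S_M(R,Q)\gtrsim\frac{m^{3/2}\sqrt{\kappa d}}{\log(2\kappa)},\qquad S_\mu(R,Q)\gtrsim\frac{m\sqrt{\kappa d}}{\log(2\kappa)}.$$
*This holds even if $\mathcal M$ is revealed to the estimator after the last round.*

We outline the proof here and give the details in Appendices C and D. For a finite set $X$, write $\psi_X(c)=\max_{x\in X}\langle c,x\rangle$.

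The first step constructs sign vectors that all have a short projection on a large subspace. Nevertheless, in any fixed direction, one of them almost always does as well as a random sign vector.

**Lemma 5.2.** *Let $s\ge1$, and let $k,\ell,D$ be positive integers with $D\ge12k\ell$ and $4^\ell-1\ge k/s$. There is a $k\times D$ matrix $A$ with orthonormal rows such that the set*
$$\mathcal U=\{x\in\{\pm1\}^D:\|Ax\|_2^2\le300s\}$$
*satisfies $\mathbb P(\langle c,u\rangle>\psi_{\mathcal U}(c))\le e^{-s}$ for every $c\in\mathbb R^D$, where $u$ is uniform on $\{\pm1\}^D$.*

Since $\mathbb E\|Au\|_2^2=k$, a random vector carries about $k/s$ times more information on the row space of $A$ than any member of $\mathcal U$. The lemma hides only about $e^s$ such vectors, which is too few to make the family regular. The second step therefore hides an exponentially large set behind a smaller one.

**Lemma 5.3.** *Let $s\ge1$ and let $r\ge2^{24}s$ be an integer. There are a set $\mathcal Y=-\mathcal Y$ and a random subcube $F$, both in $\{\pm1\}^{1024r}$, such that $|\mathcal Y|\le2^{13r}$, $|F|=2^{16r}$, and*
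$$\mathbb P\big(\psi_F(c)>\psi_{\mathcal Y}(c)\big)\le e^{-s}\quad\text{for every }c.$$
*Moreover, $-F$ has the same law as $F$, and a uniform point of $F$ is marginally uniform on the cube.*

Now form $B=\lfloor d/(2m)\rfloor\ge2$ disjoint *blocks* of $2m$ base arms. Within a block, identify a zero-sum vector $(x,x')\in\{\pm1\}^m\times\{\pm1\}^m$ with the super arm formed by its $+1$ positions.

**Lemma 5.4.** *Let $m$ be even and $Q\ge d$. Fix a $Q$-call learner and a reward distribution. There are a regular family $\mathcal M$, a $k\times m$ matrix $A$ with orthonormal rows, a number $\tau\ge1$ and a set $\mathcal H=-\mathcal H\subseteq\{\pm1\}^m$ such that:*

1. *$k^2/\tau\gtrsim m\kappa/\log^2(2\kappa)$.*
2. *Every super arm lies within a block, and all base arms in the blocks are estimable.*
3. *Every block contains the super arms $(x,-x)$ for $x\in\mathcal H$, and $\frac12I\preceq\mathbb E_{x\in\mathcal H}[xx^\top]\preceq\frac32I$.*
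4. *With probability at least $0.9$, every returned super arm $M=(x,x')$ satisfies $\|y(M)\|_2^2\le\tau$, where $y(M)=A(x-x')/2$.*

A two-point testing argument then gives Theorem 5.1. The construction also limits optimal design itself.

**Corollary 5.5.** *Let $m$ be even and $Q\ge d$. Suppose a procedure makes at most $Q$ calls and outputs a distribution $p$ on returned super arms. On some regular family, with probability at least $0.9$,*
$$\max_{M\in\mathcal M}\ \sup_h\frac{\langle h,\theta_M\rangle^2}{\mathbb E_{M'\sim p}\langle h,\theta_{M'}\rangle^2}\gtrsim\frac{\kappa d}{\log^2(2\kappa)}.$$

The left side is the maximal leverage of $p$. Taking $d=4m$ shows that, among designs found with polynomially many calls, the $O(d^2)$ guarantee of barycentric spanners is optimal up to logarithms even for $0/1$ vectors.

Combining Theorems 4.2 and 5.1 gives the frontier.

**Theorem 5.6.** *For even $m$ and under (1), $S_M=\tilde\Theta(m^{3/2}\sqrt{\kappa d})$ and $S_\mu=\tilde\Theta(m\sqrt{\kappa d})$. `ProbeComb` attains both simultaneously, within a factor $O\big(\log(2\kappa)\sqrt{\log(ed/m)}\big)$.*

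## 6 Pareto Frontiers of Different Feedback Structures

**Table 1.** Worst-case rates on regular families, up to logarithmic factors. The last three rows are tight.

| | Full-bandit, super arms | Full-bandit, base arms | Semi-bandit, super arms |
|---|---|---|---|
| Reported by Xie et al. | $md^{3/2}$ | $m^{1/2}d^{3/2}$ | $m^{3/2}d$ |
| $\mathrm{poly}(n)$ calls | $m^2\sqrt d$ | $m^{3/2}\sqrt d$ | $m\sqrt d$ |
| $Q\ge n^4$ calls | $m^{3/2}\sqrt{\kappa d}$ | $m\sqrt{\kappa d}$ | $m\sqrt d$ |
| Unlimited calls | $m^{3/2}\sqrt d$ | $m\sqrt d$ | $m\sqrt d$ |

For $\log Q\le m$, the first column reads
$$(\text{error})^2\times\text{regret}\times\log(\text{calls})=\tilde\Theta(m^4d).$$
By Theorem 5.1, coming within a constant factor of the unrestricted frontier requires $e^{\Omega(m)}$ calls. The separation between efficient and unrestricted learners thus concerns horizons with $\log n\ll m$.

The construction also locates the computational cost in `MixCombKL`, the full-bandit algorithm of Xie et al. Its exploration rounds draw a uniform super arm, a step that the efficiency analysis in their Appendix B does not charge for. When $\log Q$ is below a small multiple of $m$, at least a third of the super arms in our family are hidden, and with probability at least $0.9$ none of them is returned. Uniform sampling therefore cannot in general be implemented with subexponentially many linear or projection calls.

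## 7 Conclusion

We determined, up to logarithms, the worst-case trade-off among regret, gap estimation and oracle calls in full-bandit CMAB. Efficient learners can improve the rates reported by Xie et al. by a factor $d/m$, and the remaining factor $\sqrt m$ requires exponentially many calls. The lower bound concerns black-box access, so it does not apply to explicitly described families such as all $m$-subsets. Its constants are not optimized. It remains open to find the exact logarithmic factors and the frontier for regret budgets below the range (1).

## Appendix A: Analysis of Algorithm 1

### A.1 Proof of Lemma 4.1

Let $\theta^*$ maximize $\|\theta_M\|_G$. We may assume $\|\theta^*\|_G>0$. Let $g_1,\dots,g_q$ be the Gaussian vectors. By the Gaussian tail bounds of Appendix E, each $g_i$ satisfies
$$\langle g_i,\theta^*\rangle\ge\|\theta^*\|_G\sqrt{\tfrac12\log q}$$
with probability at least $1/(4\sqrt q)$. So some $g_i$ does, except with probability $e^{-\sqrt q/4}\le1/q$. By a union bound, except with probability $1/q$,
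$$\langle g_i,\theta_M\rangle\le\|\theta_M\|_G\sqrt{2\log\big(q^2\tbinom dm\big)}\quad\text{for all }i\text{ and }M.$$
The answer to $g_i$ has value at least $\langle g_i,\theta^*\rangle$. Comparing the two displays proves the lemma. ∎

### A.2 Proof of Theorem 4.2

**Calls.** Suppose the arms found so far span $L'\ne L$. Calling at $\pm c$ for each $c$ in a basis of $L'^\perp$ then returns an arm outside $L'$. Hence Step 1 needs at most $2d^2$ calls.

In Step 2, take determinants on $L$. Appending an arm of leverage above $1$ more than doubles the determinant. The $3d+1$ leverages in the enlarged list sum to at most $d$, so the deletion retains at least $2/3$ of it. Initially the determinant is at least the Gram determinant of an integer basis, hence at least $1$. It never exceeds $(3dm)^d$. Step 2 therefore ends after $O(d\log d)$ iterations.

Since $\beta\le8+d$, we have $J=O(d^2\log d)$. By (1), $\max\{J,3d\}\le N$, and `Probe` runs at most $n$ times. Step 5 uses $2d$ calls per round. The total is at most $2d^2+nq+2dn\le Q$.

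**Designs.** Since $q\ge n^2$, all runs of `Probe` succeed with probability at least $1-2/n$. Assume that they do. When Step 2 stops, every super arm has leverage at most $\beta$ with respect to $\mathcal D_1$.

In Step 3, let $G$ be the current matrix, $\theta$ the appended vector and $G'$ the next matrix. Averaging over $\mathcal M$ shows that $\max_M\|\theta_M\|_G^2\ge\lambda_{\min}\operatorname{tr}G$. Also $\exp(-\theta\theta^\top/m)=I-(1-e^{-1})\theta\theta^\top/m$. For a regular family, the Golden–Thompson inequality gives
$$\operatorname{tr}G'\le\operatorname{tr}G-\frac{\|\theta\|_G^2}{2m}\le\Big(1-\frac1{16\beta d}\Big)\operatorname{tr}G.$$
The initial trace is at most $d$. So the least eigenvalue of $V(\mathcal D_2)$ on $L$ is at least
$$m\Big(\frac J{16\beta d}-\log d\Big)\ge\frac{mJ}{32\beta d}.$$

**Errors.** Let $\Lambda$ be the sum of $\theta\theta^\top$ over Step 4. The lists do not depend on the rewards, and each observation lies in $[0,m]$. Given the lists, the least-squares estimate of $\langle\mu,v\rangle$ for $v\in L$ is thus unbiased, with variance at most $m^2\|v\|^2_{\Lambda^+}/4$.

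For a super-arm gap, $\mathcal D_1$ gives $\|v\|^2_{\Lambda^+}\le24\beta d/N$. For a base-arm gap, $\mathcal D_2$ gives $\|v\|^2_{\Lambda^+}\le128\beta d/(mN)$. Since $N\ge R/(8m)$, the stated errors follow. Clipping cannot increase them. A failure of `Probe` adds at most $4m/n$ and $4/n$, respectively, which the stated bounds absorb.

**Regret.** Step 4 lasts at most $2N\le n/2$ rounds and costs at most $R/2$. Using only the earlier rounds of Step 5, let $\Lambda_t=I+\sum\theta\theta^\top$ and let $\hat\mu_t$ be the ridge estimate. Put $\rho=\frac m2\sqrt{d\log(1+nm)+2\log n}+\sqrt d$ and play
$$M(t)\in\arg\max_M\Big\{\langle\hat\mu_t,\theta_M\rangle+\rho\sqrt d\,\|\Lambda_t^{-1/2}\theta_M\|_\infty\Big\}.\tag{2}$$
The index is a maximum of $2d$ linear functions, so $2d$ calls suffice.

By Appendix E, with probability at least $1-1/n$, we have $\|\hat\mu_t-\mu\|_{\Lambda_t}\le\rho$ for all $t$. Each index then lies between $\langle\mu,\theta_M\rangle$ and $\langle\mu,\theta_M\rangle+2\rho\sqrt d\,\|\theta_M\|_{\Lambda_t^{-1}}$. Since $2\rho\sqrt d\ge m$, round $t$ costs at most $2\rho\sqrt d\min\{1,\|\theta_{M(t)}\|_{\Lambda_t^{-1}}\}$. Cauchy–Schwarz and the potential bound of Appendix E bound the expected regret of Step 5 by
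$$2\rho\sqrt d\,\sqrt{2nd\log(1+nm)}+m\lesssim md^{3/2}\sqrt n\log n.$$
This is at most $R/2$ when $C_0$ is large. ∎

## Appendix B: Analysis of Algorithm 2

We prove the upper bound of Proposition 4.3. The lower bound is in Appendix C.4.

The quantity $\phi=\max_M\sum_{e\in M}1/N_e$ never increases during Step 2. Each iteration raises $\sum_e\log N_e$, taken over used base arms, by at least $\phi/2$. This sum stays in $[0,d\log(2d)]$, so finally $\phi\le2\log(2d)$.

With $j=\lfloor R/(4md)\rfloor$ copies, the expected error of each super-arm mean is at most
$$\sum_{e\in M}\frac1{2\sqrt{jN_e}}\le\frac12\sqrt{m\phi/j}\lesssim m\sqrt{d\log d/R}.$$
The error of a gap is at most twice this. The design costs at most $2djm\le R/2$. The remaining regret and the number of calls are bounded as in Appendix A. ∎

## Appendix C: Analysis of Pareto Optimality

### C.1 Proof of Lemma 5.4

Put $s=\log(20000\,mdQ)$, so that $\log Q\le s\lesssim\log Q$. Let $c_0>0$ be a sufficiently small universal constant.

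If $s>c_0m$, then $\kappa=O(1)$. Take all $m$-subsets of each block, with $A=I$, $k=\tau=m$ and $\mathcal H=\{\pm1\}^m$. Within a block, the second-moment matrix has least eigenvalue $m/(4m-2)\ge1/4$. All claims follow.

Assume from now on that $s\le c_0m$. In particular, $m$ is large.

**Visible arms.** Set
$$r=\lfloor m/1025\rfloor,\quad D=m-1024r\in[r,2r],\quad\ell=\lceil\log_4(1+m/s)\rceil,\quad k=\lfloor D/(12\ell)\rfloor,$$
and $\tau=300s$. Here $\kappa=m/\log Q$ and $\ell\lesssim\log(2\kappa)$, which gives claim 1.

Take $A$ and $\mathcal U$ from Lemma 5.2, and $\mathcal Y$ from Lemma 5.3. Pad $A$ with zero columns. The set $\mathcal X=\mathcal U\times\mathcal Y\subseteq\{\pm1\}^m$ has at most $2^{15r}$ elements.

Let $K=100m^2$. Consider an average of at least $K$ i.i.d. matrices, each of Frobenius norm at most $m$. Its expected squared Frobenius distance from its mean is at most $0.01$, so
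$$\mathbb P(\text{this distance exceeds }1/2)\le0.04.\tag{3}$$

Draw $K2^{16r}$ independent uniform zero-sum vectors from $\{\pm1\}^m$ and add their negatives. Each has second moment $\frac m{m-1}(I-\mathbf 1\mathbf 1^\top/m)$. A repetition has probability at most $(2K2^{16r})^2/\binom m{m/2}<0.01$. By (3), we can fix a set $\mathcal Z=-\mathcal Z$ of exactly $2K2^{16r}$ zero-sum vectors with
$$\mathbb E_{x\in\mathcal Z}\langle v,x\rangle^2\ge\tfrac12\big(\|v\|_2^2-\langle\mathbf 1,v\rangle^2/m\big)\quad\text{for all }v.$$

The *visible family* $\mathcal M_0$ contains, in each block, the arms $(x,-x)$ for $x\in\mathcal X$ and $(x,x)$ for $x\in\mathcal Z$. All of them satisfy $\|y(M)\|_2^2\le\tau$.

**Hidden arms.** Draw $K$ independent subcubes $\{u_j\}\times F_j$, with $u_j$ uniform on $\{\pm1\}^D$ and $F_j$ an independent copy of $F$. Let $\mathcal H$ be the union of these subcubes and their negatives. Obtain $\mathcal M$ from $\mathcal M_0$ by adding $(x,-x)$ for all $x\in\mathcal H$ in every block.

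Call $\mathcal H$ *good* if its $2K$ subcubes are disjoint and claim 3 holds. Disjointness fails with probability at most $2K^22^{-D}\le0.01$. The second-moment matrix of each subcube has expectation $I$. By (3), $\mathcal H$ is good with probability at least $0.95$.

**Regularity.** For good $\mathcal H$, we have $|\mathcal H|=|\mathcal Z|\ge4|\mathcal X|$. So the arms from $\mathcal H\setminus\mathcal X$ and those from $\mathcal Z$ each form at least a third of a block's family. That family is closed under negation. For a uniform member $M$ of it and any $v,v'\in\mathbb R^m$, writing $a=\langle\mathbf 1,v+v'\rangle$,
$$4\,\mathbb E\langle(v,v'),\theta_M\rangle^2\ge a^2+\tfrac16\|v-v'\|_2^2+\tfrac16\big(\|v+v'\|_2^2-a^2/m\big)\ge\tfrac13\big(\|v\|_2^2+\|v'\|_2^2\big).$$
Hence claim 2 holds and $\lambda_{\min}\ge1/(12B)\ge m/(6d)$.

**Oracle answers.** Say that $c\in\mathbb R^d$ *exposes* $\mathcal H$ if $\max_{\mathcal M}\langle c,\theta_M\rangle>\max_{\mathcal M_0}\langle c,\theta_M\rangle$. Within a block, the value of $(x,-x)$ is affine in $x$. Apply Lemmas 5.2 and 5.3 to each subcube in each block. A fixed $c$ then exposes $\mathcal H$ with probability at most $4BKe^{-s}$.

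To each call we associate a vector, independent of $\mathcal H$, that must expose $\mathcal H$ if the answers on $\mathcal M_0$ and $\mathcal M$ differ.

- For a linear call, perturb $c$ so that it strictly orders $\{0,1\}^d$ in agreement with $c$ and the tie-breaking rule.
- For a projection call at $\tilde p$, let $p^0$ be the answer on $\mathcal M_0$. It is positive on all block coordinates, because $\mathcal M_0$ covers them and $z\log z$ has slope $-\infty$ at zero. Take $c_e=\log(\tilde p_e/p_e^0)$ on these coordinates. By first-order optimality, $p^0$ maximizes $\langle c,\cdot\rangle$ over the visible hull. Unless $c$ exposes $\mathcal H$, it does so over the larger hull too, and remains the projection.

Run the learner on $\mathcal M_0$. This run is independent of $\mathcal H$, so one of its calls exposes $\mathcal H$ with probability at most $4QBKe^{-s}\le0.01$. Otherwise the run on $\mathcal M$, with the same seed and rewards, is identical and returns only visible arms.

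By Markov's inequality, with probability at least $0.9$ over $\mathcal H$, the conditional probability of exposure is at most $0.1$. Fixing a good $\mathcal H$ with this property proves claim 4. ∎

### C.2 Proof of Theorem 5.1

For $\mu\in[1/8,7/8]^d$, let $\nu_\mu$ be the law of $\mu+\zeta\mathbf 1$, where $\zeta$ has density $\varphi(z)=8\cos^2(4\pi z)$ on $[-1/8,1/8]$. We use two lemmas, proved in Appendix D.

**Lemma C.1.** *Fix a family and a full-bandit learner, and let $\mu,\mu+h\in[1/8,7/8]^d$. Suppose that under $\nu_\mu$ some event $E$ satisfies*
$$\mathbb P(E)\ge0.8,\qquad\mathbb E\Big[\mathbb I_E\sum_t\langle h,\theta_{M(t)}\rangle^2\Big]\le10^{-6}m^2.$$
*Then every estimator of the inner product of a vector $v$ with the mean has expected error at least $|\langle v,h\rangle|/7$ under $\nu_\mu$ or under $\nu_{\mu+h}$.*

**Lemma C.2.** *Let $A$ have $k$ orthonormal rows, and let $V\succeq0$ be $k\times k$ with $\operatorname{tr}V\le\Gamma$, where $\Gamma>0$. Let $v$ be a finitely supported random vector with $\frac12\chi^2I\preceq\mathbb E[vv^\top]\preceq\frac32\chi^2I$, where $\chi>0$. Then some value of $v$ and some $g\in\mathbb R^k$ satisfy*
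$$g^\top Vg\le1,\qquad\|g\|_2^2\le k/\Gamma,\qquad\langle Av,g\rangle\ge\frac{\chi k}{4\sqrt\Gamma}.$$

Fix a $Q$-call learner with regret at most $R$ on regular instances. Let $\mu$ equal $5/8$ on the first block and $3/8$ elsewhere. Apply Lemma 5.4 with the distribution $\nu_\mu$. The family is fixed from here on, so the estimator may know it.

Each play outside the first block costs $m/4$. With probability at least $0.9$, there are therefore at most $40R/m$ such plays. Let $E$ be the intersection of this event with that of claim 4, so that $\mathbb P(E)\ge0.8$. Define
$$V_b=\mathbb E\Big[\mathbb I_E\sum_{t:\,M(t)\text{ in block }b}y(M(t))\,y(M(t))^\top\Big].$$
Then $\sum_{b\ge2}\operatorname{tr}V_b\le40R\tau/m$. Since $B-1\ge d/(8m)$, some block $b\ge2$ has $\operatorname{tr}V_b\le\Gamma:=320R\tau/d$.

Consider the inner product of the mean with the vector $(v,-v)$ placed on block $b$.

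- For $v\in\mathcal H$, it is the gap between the super arms $(v,-v)$ and $(-v,v)$. A uniform $v\in\mathcal H$ satisfies the hypothesis of Lemma C.2 with $\chi=1$.
- For a coordinate vector $v$, it is a gap between estimable base arms. A uniform coordinate vector satisfies that hypothesis with $\chi=m^{-1/2}$.

In either case, take $v$ and $g$ from Lemma C.2 applied to $V_b$. Let $h$ equal $10^{-3}m\,(A^\top g,-A^\top g)$ on block $b$ and zero elsewhere. Since $k\le m$, $\tau\ge1$ and $R\ge m^3d$,
$$\|h\|_\infty\le10^{-3}m\sqrt{k/\Gamma}\le1/8.$$

Every arm in block $b$ has $\langle h,\theta_M\rangle=10^{-3}m\langle g,y(M)\rangle$, and other arms are unaffected. As $g^\top V_bg\le1$, Lemma C.1 applies. On one of the two instances, the chosen gap has expected error at least
$$\frac{2\cdot10^{-3}m\,\langle Av,g\rangle}7\gtrsim\chi m\,\frac k{\sqrt\tau}\sqrt{\frac dR}\gtrsim\frac{\chi\,m^{3/2}}{\log(2\kappa)}\sqrt{\frac{\kappa d}R}.$$
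The two values of $\chi$ give the two bounds. ∎

### C.3 Proof of Corollary 5.5

Apply Lemma 5.4 to the procedure and assume the event of claim 4. Let $V_b$ be the sum of $p(M)y(M)y(M)^\top$ over block $b$. Some block has $\operatorname{tr}V_b\le\tau/B$. Apply Lemma C.2 with $\Gamma=\tau/B$ and $v$ uniform on $\mathcal H$. In that block, take $h=(A^\top g,-A^\top g)$ and $M=(v,-v)$. The denominator is at most $1$, and the numerator is at least $k^2B/(16\tau)\gtrsim\kappa d/\log^2(2\kappa)$. ∎

### C.4 Proof of the Lower Bound in Proposition 4.3

Take $\lfloor d/m\rfloor$ disjoint super arms. This family is regular, since $\lambda_{\min}\ge m^2/d$. Let $\mu$ equal $5/8$ on the first super arm and $3/8$ elsewhere. Under $\nu_\mu$, some other super arm is played at most $8R/d$ times in expectation. Let $h$ equal $10^{-3}\sqrt{d/(8R)}$ on that super arm and zero elsewhere.

Under both $\nu_\mu$ and $\nu_{\mu+h}$, all entries observed in a round are equal. Semi-bandit feedback is therefore equivalent to full-bandit feedback. Lemma C.1, with $E$ the sure event, gives an error $\gtrsim m\sqrt{d/R}$ for the gap between these two super arms. ∎

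## Appendix D: Proof of Technical Lemmas

### D.1 Proof of Lemma 5.2

**The matrix.** Choose $k$ disjoint *chains* of coordinates. Chain $i$ consists of groups $G_{i1},\dots,G_{i\ell}$ of twelve coordinates each. For $z\in\mathbb R^D$, define
$$\sigma_{ij}(z)=\tfrac12\sum_{e\in G_{ij}}z_e,\qquad Z_{i0}=0,\qquad Z_{ij}(z)=2Z_{i,j-1}(z)+\sigma_{ij}(z).$$
On sign vectors, the $\sigma_{ij}$ are integer digits of a redundant binary expansion of $Z_{i\ell}$.

The coefficient vector of $Z_{i\ell}$ has squared Euclidean norm $4^\ell-1$ and $\ell_1$-norm $6(2^\ell-1)$. Normalize it to obtain row $a_i$ of $A$. The rows have disjoint supports, so they are orthonormal. Also $\|a_i\|_1\le6$.

**Rounding.** We claim that the convex hull of $\mathcal U$ contains every $z\in[-1,1]^D$ with $\|z\|_2^2\le2s$. It suffices to construct a random $x\in\mathcal U$ with mean $z$.

Call a chain *heavy* if it has a coordinate with $|z_e|>1/2$, and *light* otherwise. At most $8s$ chains are heavy.

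In a light chain, round each $Z_{ij}(z)$ to a random integer $\hat Z_{ij}$, equal to its floor or ceiling and having the same mean. Set $\hat Z_{i0}=0$ and $\hat\sigma_{ij}=\hat Z_{ij}-2\hat Z_{i,j-1}$. This is an integer with mean $\sigma_{ij}(z)$, and it differs from $\sigma_{ij}(z)$ by less than $3$.

Add $(\hat\sigma_{ij}-\sigma_{ij}(z))/6$ to each coordinate of $G_{ij}$. The shift has mean zero and moves the group into the polytope
$$\Big\{z'\in[-1,1]^{12}:\sum_ez'_e=2\hat\sigma_{ij}\Big\}.$$
A vertex of this polytope has at least eleven coordinates equal to $\pm1$, and parity forces the twelfth to be $\pm1$ too. So we can round the group to a sign vector while preserving its conditional mean and its exact sum.

Round all coordinates outside light chains independently to signs, preserving their means. The resulting $x$ has mean $z$. In a light chain, $Z_{i\ell}(x)=\hat Z_{i\ell}$, so $\langle a_i,x-z\rangle^2\le1/(4^\ell-1)$. In a heavy chain, $\langle a_i,x\rangle^2\le36$. Every outcome therefore satisfies
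$$\|Ax\|_2^2\le2\|Az\|_2^2+\frac{2k}{4^\ell-1}+36\cdot8s\le4s+2s+288s\le300s.$$
This proves the claim.

**Hiding.** Suppose the event $E=\{\langle c,u\rangle>\psi_{\mathcal U}(c)\}$ has probability above $e^{-s}$, and put $z=\mathbb E[u\mid E]$. Jensen's inequality and $\cosh a\le e^{a^2/2}$ give
$$e^{\|z\|_2^2}\le\mathbb E\big[e^{\langle z,u\rangle}\mid E\big]\le e^{s+\|z\|_2^2/2}.$$
Thus $\|z\|_2^2\le2s$, and $z$ lies in the convex hull of $\mathcal U$. But the definition of $E$ gives $\langle c,z\rangle>\psi_{\mathcal U}(c)$, a contradiction. ∎

### D.2 Proof of Lemma 5.3

Split the coordinates into $r$ *bundles* of size $1024$, and fix a Hadamard matrix of that order. Put $r_0=\lceil2^{13}s\rceil\le r/1024$. Let $\mathcal Y$ contain the sign vectors in which all but at most $r_0$ bundles equal a row of the matrix or its negative. Then
$$|\mathcal Y|\le\binom r{r_0}2^{1024r_0}\,2^{11r}\le2^{13r}.$$

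To draw $F$, independently in each bundle leave a uniform set of $16$ coordinates free and fix the others to independent uniform signs. The claims about the size and law of $F$ are immediate.

Write $c=(c_1,\dots,c_r)$, with the bundles ordered by decreasing $\|c_i\|_2$. The squared inner products of $c_i$ with the Hadamard rows average to $\|c_i\|_2^2$. Hence
$$\psi_{\mathcal Y}(c)\ge\sum_{i\le r_0}\|c_i\|_1+\sum_{i>r_0}\|c_i\|_2.$$
Also $\psi_F(c)=\sum_iX_i$, where the bundle maxima $X_i$ are independent and satisfy
$$|X_i|\le\|c_i\|_1\le32\|c_i\|_2,\qquad\mathbb EX_i=\|c_i\|_1/64\le\|c_i\|_2/2.$$

Put $W_i=\|c_i\|_1-X_i\ge0$ for $i\le r_0$, and $W_i=\|c_i\|_2-X_i$ otherwise. It suffices to bound $\mathbb P(\sum_iW_i<0)$. This probability is zero if $c_{r_0}=0$.

Otherwise, rescale so that $\|c_{r_0}\|_2=1$, and put $\omega_i=\min\{1,\|c_i\|_2\}$. For $i\le r_0$, replace $W_i$ by $W_i/\|c_i\|_2$, which can only decrease the sum. Term $i$ now has mean at least $\omega_i/2$ and lies in an interval of length $64\omega_i$. Since $\omega_i\le1$ and $\sum_i\omega_i\ge r_0$, Hoeffding's inequality bounds the probability by
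$$\exp\Big(-\frac{(\sum_i\omega_i)^2}{2^{13}\sum_i\omega_i^2}\Big)\le\exp(-r_0/2^{13})\le e^{-s}.\qquad∎$$

### D.3 Proof of Lemma C.1

Stop the run just before any play that would take $\sum_t\langle h,\theta_{M(t)}\rangle^2$ above $10^{-5}m^2$. By Markov's inequality, the run finishes unstopped with probability at least $0.7$ under $\nu_\mu$.

The function $\sqrt\varphi$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$-norm $16\pi^2$. Therefore
$$1-\int\sqrt{\varphi(z)\varphi(z-\delta)}\,dz=\tfrac12\big\|\sqrt\varphi-\sqrt{\varphi(\cdot-\delta)}\big\|_{L^2}^2\le80\delta^2.$$
The observation from $M$ is its mean plus $m\zeta$. So its two laws have Hellinger affinity at least $1-80\langle h,\theta_M\rangle^2/m^2$.

Along every stopped history, these deficits sum to at most $\varepsilon=8\cdot10^{-4}$. Condition on the learner's seed and induct on the number of rounds, using $(1-a)(1-(\varepsilon-a))\ge1-\varepsilon$ for $0\le a\le\varepsilon$. This shows that the two stopped runs have affinity at least $1-\varepsilon$. Their total variation distance is thus at most $\sqrt{2\varepsilon}=0.04$.

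Split the event that the run is unstopped into $E'$, where the estimate is at least as close to $\langle v,\mu+h\rangle$ as to $\langle v,\mu\rangle$, and the remainder $E''$. Both are determined by the seed and the stopped run. Hence
$$\mathbb P_\mu(E')+\mathbb P_{\mu+h}(E'')\ge0.7-0.04.$$
Under one of the two instances, the error is at least $|\langle v,h\rangle|/2$ with probability at least $0.33$. ∎

### D.4 Proof of Lemma C.2

Put $\bar V=V+(\Gamma/k)I$, so that $\operatorname{tr}\bar V\le2\Gamma$. Then $\mathbb E\|Av\|_2^2\ge\chi^2k/2$ and $\mathbb E\|Av\|_{\bar V}\le\chi\sqrt{3\Gamma}$. Since $1/2>\sqrt3/4$, some value of $v$ satisfies
$$\|Av\|_2^2>\frac{\chi k}{4\sqrt\Gamma}\,\|Av\|_{\bar V}.$$
Take $g=Av/\|Av\|_{\bar V}$. The identity $g^\top\bar Vg=1$ gives the first two claims, and the display gives the third. ∎

## Appendix E: Existing Technical Results

**Gaussian tails.** For standard normal $Z$ and $a\ge0$, we have $\frac14e^{-a^2}\le\mathbb P(Z\ge a)\le e^{-a^2/2}$.

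**Hoeffding's inequality.** If independent variables $W_i$ lie in intervals of lengths $l_i$, then $\mathbb P\big(\sum_i(W_i-\mathbb EW_i)\le-a\big)\le\exp(-2a^2/\sum_il_i^2)$ for $a\ge0$.

**Golden–Thompson inequality.** Symmetric matrices $X,Y$ satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

**Ridge regression** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let $\theta_t\in\mathbb R^d$ be predictable with $\|\theta_t\|_2^2\le m$, and let $Y_t-\langle\mu,\theta_t\rangle$ be conditionally centered and $\varsigma$-sub-Gaussian. Put $\Lambda_t=I+\sum_{i<t}\theta_i\theta_i^\top$ and $\hat\mu_t=\Lambda_t^{-1}\sum_{i<t}Y_i\theta_i$. With probability at least $1-\delta$, for all $t\le n$,
$$\|\hat\mu_t-\mu\|_{\Lambda_t}\le\varsigma\sqrt{d\log(1+nm)+2\log(1/\delta)}+\|\mu\|_2.$$
Moreover, the potential bound $\sum_{t\le n}\min\{1,\|\theta_t\|^2_{\Lambda_t^{-1}}\}\le2d\log(1+nm)$ always holds.
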